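# On strong laws for the BPIC, WBIC and DIC at almost every parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The almost-sure limits of the deviance, Bayesian predictive and widely applicable Bayesian information criteria (DIC, BPIC and WBIC) are known under continuity, identifiability and uniform integrability assumptions. We ask what is needed when, as in Doob's consistency theorem, the limit is required only at prior-almost every parameter. Let $I_n$ be the mutual information between the parameter and $n$ observations. In any dominated model, the BPIC and WBIC converge almost surely to the correct limit if $\sum_n I_n/n^2<\infty$, and for each criterion no weaker growth condition on $I_n$ suffices. In terms of moments of the log-likelihood, the exact requirement for the BPIC is $L\log L$, while bounded densities are not enough for the WBIC. The DIC with the predictive plug-in needs only the integrability of its plug-in term for one observation. We also determine all temperature sequences for which finite entropy alone gives the limit.

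## 1 Introduction

### 1.1 General introduction

Bayesian models are routinely compared through statistics that average the log-likelihood over a posterior distribution. Standard examples are the DIC (Spiegelhalter et al., 2002), the BPIC (Ando, 2007) and the WBIC (Watanabe, 2013). A basic requirement for such a statistic is a strong law: divided by the sample size, it should converge almost surely to the expected deviance of the true parameter.

Nguyen et al. (2025) proved strong laws for all three criteria on Euclidean parameter spaces. They assume a continuous likelihood, a locally uniform law of large numbers, a unique and well-separated optimum, and asymptotic uniform integrability. Watanabe (2013) gives a finer expansion of the WBIC, in probability, for analytic models on compact sets. On general spaces, concentration of power posteriors follows from conditions on the prior mass near the truth; see Walker and Hjort (2001), Zhang (2006) and, in great generality, Mildner (2026). Concentration does not by itself give a strong law, because the log-likelihood is unbounded.

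For posterior consistency, there is a classical way to avoid regularity conditions. The theorem of Doob (1949) gives consistency at prior-almost every parameter of any identifiable model (see Miller, 2018). We ask for its counterpart for the criteria: when do they obey their strong laws at almost every parameter? To our knowledge, this question has not been studied. Some condition is needed, and we find the best possible ones in terms of information growth and moments. They involve no topology, identifiability or Kullback–Leibler support assumption.

We use several earlier ideas. Lemma 1 is an exchangeable case of the ergodic theorem for densities of Barron (1985). The near-subadditivity of information used in Lemma 3 also underlies Derriennic (1983). Our spiked densities follow Barron et al. (1999). That $L\log L$ is a boundary for almost-sure convergence of conditional expectations goes back to Burkholder (1962) and Blackwell and Dubins (1963). Their counterexamples choose the $\sigma$-algebras freely, whereas ours must be generated by a sample whose own log-likelihood is the integrand.

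### 1.2 Technical introduction

Let $\mathbb X$ and $\mathbb T$ be standard Borel spaces. A *model* consists of a prior $\Pi$ on $\mathbb T$ and jointly measurable densities $p(x\mid\theta)$ of laws $P_\theta$, with respect to a probability measure $\mathfrak n$ on $\mathbb X$. Under $\mathrm P$, the parameter $\vartheta$ has law $\Pi$ and, given $\vartheta$, the observations $X_1,X_2,\dots$ are independent with law $P_\vartheta$. Write

$$
\ell_n(\theta)=\sum_{i=1}^n\log p(X_i\mid\theta),\qquad m_n=\int e^{\ell_n}\,d\Pi,\qquad \Pi_n^\beta(d\theta)\propto e^{\beta\ell_n(\theta)}\,\Pi(d\theta),
$$

and let $\Pi_n=\Pi_n^1$ and $\bar p_n(x)=\int p(x\mid\theta)\,\Pi_n(d\theta)$. With

$$
W_n(\beta)=-\frac2n\int\ell_n\,d\Pi_n^\beta,
$$

the criteria are

$$
\mathrm{BPIC}_n=W_n(1),\qquad \mathrm{WBIC}_n=W_n(1/\log n),\qquad \mathrm{DIC}_n=2W_n(1)+\frac2n\sum_{i=1}^n\log\bar p_n(X_i).
$$

The scaling is that of Nguyen et al. (2025), and we omit the deterministic $O(1/n)$ penalty of the BPIC. Our DIC takes the density itself as the parameter whose posterior mean is plugged in; it is $\mathrm{DIC}_3$ of Celeux et al. (2006). Remark 1 treats the Euclidean plug-in.

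We say that a criterion $C_n$ *obeys the strong law* if

$$
C_n+\frac2n\ell_n(\vartheta)\longrightarrow0,\qquad \mathrm P\text{-a.s.}\tag{1}
$$

By Fubini's theorem, this is a statement about sampling from $P_{\theta_0}$ for $\Pi$-almost every $\theta_0$. When the true log-density is integrable, it says that $C_n\to-2\mathrm E_{\theta_0}\log p(X\mid\theta_0)$. The left side of (1) does not depend on the dominating measure, so taking $\mathfrak n$ to be a probability measure loses nothing.

Our conditions involve

$$
h(\theta)=\mathrm{KL}(P_\theta\Vert\mathfrak n),\qquad Y=\log^+p(X_1\mid\vartheta),\qquad \bar Y=\log^+\bar p_1(X_1),
$$

together with the information density $J_n=\ell_n(\vartheta)-\log m_n$ and the mutual information $I_n=\mathrm EJ_n$.

Section 2 states the results, Section 3 gives an application and the counterexamples, and Section 4 discusses their scope. Proofs are in Appendices A and B.

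## 2 Main results

Each of the following assumptions will be used on its own.

**D1** $h(\vartheta)<\infty$, $\mathrm P$-a.s.

**D2** $\sum_{n\ge1}I_n/n^2<\infty$.

**D3** $\mathrm E[Y\log^+Y]<\infty$.

**D4** $\mathrm E\bar Y<\infty$.

A *growth function* is a concave nondecreasing $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$, $g(1)>0$ and $g(t)/t\to0$. Throughout, $\Phi:[0,\infty)\to[0,\infty)$ is nondecreasing.

### 2.1 An integral test for the BPIC and WBIC

**Theorem 1.**

(i) *Under D2,*
$$
\sup_{1/\log n\le\beta\le1}\Big|W_n(\beta)+\frac2n\ell_n(\vartheta)\Big|\longrightarrow0,\qquad\mathrm P\text{-a.s.}
$$
*In particular, the BPIC and WBIC obey the strong law.*

(ii) *Let $g$ be a growth function with $\sum_ng(n)/n^2=\infty$. There are two models, each with $I_n=O(g(n))$ and $\mathrm EY<\infty$, such that $\liminf_n\mathrm{BPIC}_n=-\infty$ almost surely in the first, and the WBIC does not obey the strong law in the second.*

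Thus $I_n=O(n/\log^{1+\epsilon}n)$ suffices for both criteria, and $I_n=O(n/\log n)$ suffices for neither. The two failures have different causes and opposite signs: the BPIC becomes too small and the WBIC too large. The tests coincide because of the particular temperature $1/\log n$, as the next result shows.

Call $(\beta_n)$ *regular* if, after changing finitely many terms, it is nonincreasing with limit zero, $\beta_1\le1/2$, and $n^\alpha\beta_n$ is nondecreasing for some $\alpha\in(0,1)$. Put $\tau_k=1/\beta_{2^k}$.

**Theorem 2.** *Let $(\beta_n)$ be regular.*

(i) *$W_n(\beta_n)$ obeys the strong law if*
$$
\sum_{k\ge1}(\tau_k-\tau_{k-1})\,2^{-k}I_{2^k}<\infty.\tag{2}
$$

(ii) *If $g$ is a growth function and the series diverges with $g(2^k)$ in place of $I_{2^k}$, then the strong law fails in some model with $I_n=O(g(n))$ and $\mathrm EY<\infty$.*

For the sequences $1/\log\log n$, $1/\log n$ and $n^{-1/2}$ simulated by Nguyen et al. (2025), condition (2) is the convergence of, respectively,

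$$
\sum_n\frac{I_n}{n^2\log n},\qquad\sum_n\frac{I_n}{n^2},\qquad\sum_n\frac{I_n}{n^{3/2}}.
$$

### 2.2 Moment conditions for the BPIC and WBIC

The average $\ell_n(\vartheta)/n$ converges under a first moment. Its posterior mean needs more.

**Theorem 3.**

(i) *Under D3, the BPIC obeys the strong law.*

(ii) *If $\liminf_{y\to\infty}\Phi(y)/(y\log y)=0$, there is a model with $\mathrm E[Y+\Phi(Y)]<\infty$ in which $\liminf_n\mathrm{BPIC}_n=-\infty$ almost surely.*

(iii) *There is a model with $p\le2$ in which the WBIC does not obey the strong law.*

### 2.3 Convergence of the DIC

For the DIC, no logarithm is lost.

**Theorem 4.**

(i) *Under D4, the DIC and BPIC obey the strong law.*

(ii) *If $\liminf_{y\to\infty}\Phi(y)/y=0$, there is a model with $\mathrm E\Phi(\bar Y)<\infty$, $\sup_nI_n<\infty$ and D1, in which every $\mathrm{DIC}_n$ is finite and $\limsup_n\mathrm{DIC}_n=\infty$ with probability at least $1/2$.*

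Since $\mathrm E\bar p_1(X_1)=\iint p^2\,d\mathfrak n\,d\Pi$, finiteness of this double integral implies D4.

*Remark 1.* Suppose that $\mathbb T\subset\mathbb R^d$ is convex, the model is identifiable and $\mathrm E\|\vartheta\|<\infty$. Then the posterior mean $\bar\theta_n$ tends to $\vartheta$ almost surely (Miller, 2018, Thm. 2.2). If the likelihood is continuous and $\ell_n/n$ almost surely converges uniformly on compact sets, then $\{\ell_n(\bar\theta_n)-\ell_n(\vartheta)\}/n\to0$. The DIC with plug-in $\bar\theta_n$ therefore obeys the strong law exactly when the BPIC does.

### 2.4 Temperatures for which finite entropy suffices

**Theorem 5.** *Let $(\beta_n)$ be any positive sequence. Then $W_n(\beta_n)$ obeys the strong law in every model satisfying D1 if and only if*
$$
\liminf_n\beta_n>0\qquad\text{and}\qquad\liminf_n n(1-\beta_n)>0.
$$

In particular, replacing $\beta=1$ by $\beta_n=1-1/n$ repairs every failure of the BPIC described above.

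## 3 Examples

The first example applies the positive results. The other three prove sharpness. Details are in Appendix B.

### 3.1 The normal mixture model

Let $P_\theta=\int \mathrm N(\mu,\sigma^2)\,G_\theta(d\mu,d\sigma)$, with an arbitrary prior on the mixing measure $G_\theta$. Let $\bar G=\int G_\theta\,\Pi(d\theta)$, and suppose that

$$
\int\{\log^2\sigma+\log^2(1+|\mu|)\}\,d\bar G<\infty.\tag{3}
$$

Then D2 holds, so the BPIC and WBIC obey the strong law. If also $\int\sigma^{-1}d\bar G<\infty$, then so does the DIC. This covers finite mixtures of fixed or random order and Dirichlet process mixtures. With two unrestricted components, label symmetry and the unbounded likelihood already violate A3 and A4 of Nguyen et al. (2025).

### 3.2 The labelling model

An observation consists of a type $j\in\mathbb N$, drawn with known probability $\rho_j$, and a label. Let $\nu_j$ be a positive probability vector on a finite set of at least two labels. Under $\mathfrak n$, the label of an observation of type $j$ is drawn from $\nu_j$.

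The prior gives mass $1/2$ to a point $*$ with $P_*=\mathfrak n$. Otherwise $\theta=(\theta_j)_j$ is drawn from $\bigotimes_j\nu_j$, and every observation of type $j$ carries the label $\theta_j$.

Suppose that $\vartheta\ne*$, and put $y_j=-\log\nu_j(\vartheta_j)$. Then $h(\vartheta)=\sum_j\rho_jy_j>0$. All sequences compatible with the data have log-likelihood $\ell_n(\vartheta)$, so

$$
W_n(\beta)=-\frac{2\ell_n(\vartheta)}n\,\frac{O_n(\beta)}{1+O_n(\beta)},\qquad \log O_n(\beta)=\beta\ell_n(\vartheta)-\sum_{j\text{ seen by time }n}y_j.\tag{4}
$$

The strong law fails whenever $O_n(\beta_n)\to0$ along a subsequence.

Take fair binary labels, so that $p\le2$, and $\rho_j\propto j^{-1}\log^{-3/2}(j+1)$. On $\{\vartheta\ne*\}$, the BPIC and DIC converge to the correct value $-2\log2$, while $\mathrm{WBIC}_n\to0$.

### 3.3 The ladder model

For each level $L\ge9$, fix $\epsilon_L\in[0,1]$ and a positive integer $a_L$. Set $r=\lfloor L/3\rfloor$ and $B=2^{a_L2^L}$. Level $L$ has $\lfloor\epsilon_L2^r\rfloor$ blocks. Each block has a height $T\in\{0,\dots,r\}$ with $\Pi(T\ge j)=2^{-j}$, and a key $s$ uniform on $\{1,\dots,B\}$. These variables are all independent and together form the parameter.

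An observation is again a type and a label. Each block has its own $r+1$ types.

- Type $j\in\{1,\dots,r\}$ has probability $1/n_j$, where $n_j=2^{L-r+j}$. Its label is $\mathbf 1\{T\ge j\}\in\{0,1\}$.
- Type $0$ has probability $2^{-L}$. Its label is $s$ if $T=r$, and is otherwise drawn afresh from the uniform law on $\{1,\dots,B\}$.

The types of a block have total probability $2^{r-L}$, so all blocks together use at most $\sum_{L\ge9}2^{-L/3}<1$. The remainder goes to an uninformative point. Under $\mathfrak n$, all labels are uniform.

**Proposition 1.** *In the ladder model,*
$$
I_n\le3\sum_La_L\epsilon_L\min(n,2^L),\qquad \mathrm E\Phi(Y)\le\Phi(\log2)+\sum_L\epsilon_L2^{-L}\Phi(a_L2^L).\tag{5}
$$
*If $a_L\to\infty$ and $\sum_LL\epsilon_L=\infty$, then $\liminf_n\mathrm{BPIC}_n=-\infty$ almost surely.*

Each block can distort the criterion at about $L/3$ different dyadic sample sizes, but contributes only once to $\mathrm EY$. This is the source of the logarithm in D3.

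### 3.4 The spike model

Fix increasing integers $n_k\ge2^{k+1}$, integers $B_k\ge2$, and weights $w_k>0$ with $\sum_kw_k\le1/2$. Let the sets $\mathbb A_k$ be disjoint, with $B_k$ points each. The measure $\mathfrak n$ spreads mass $1/n_k$ uniformly over $\mathbb A_k$ and puts the remainder on one further point.

Let $\mathbb T=\{*\}\cup\bigcup_k\mathbb A_k$. The prior spreads mass $w_k$ uniformly over $\mathbb A_k$ and gives the remainder to $*$, where $P_*=\mathfrak n$. For $\theta\in\mathbb A_k$, the density equals $e^{M_k}=(B_k+1)/2$ at $x=\theta$, equals $1/2$ on the rest of $\mathbb A_k$, and equals $1$ elsewhere. Suitable constants give Theorem 4(ii) and the necessity of the second condition in Theorem 5.

## 4 Discussion

The three criteria have the same limit under the assumptions of Nguyen et al. (2025), but need different conditions once regularity is removed. The difference between convergence in mean and almost-sure convergence is also real. By Appendix A.3, the left side of (1) for the BPIC has $L^1$ norm at most $4(I_n+1)/n$. This tends to zero in our ladder models, although the BPIC has lower limit $-\infty$.

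Our results share the limitations of Doob's theorem. The model must be correctly specified, and the exceptional null set is not identified. They therefore complement theorems for a fixed, possibly misspecified, data distribution. Sharpness is meant over classes of models, so an individual model may obey a strong law without satisfying our conditions. Finally, the limits are of first order and do not distinguish between two correct models.

# Appendix

## A Proofs and technical results

### A.1 Preliminaries

Let $\mathcal F_n=\sigma(X_1,\dots,X_n)$ and $V_n=\ell_n-\log m_n$. Then $d\Pi_n=e^{V_n}d\Pi$, $J_n=V_n(\vartheta)$, and $\Pi_n$ is the conditional law of $\vartheta$ given $\mathcal F_n$. Define

$$
\Delta_n(\beta)=\frac1n\Big(\int V_n\,d\Pi_n^\beta-J_n\Big),
$$

so that $W_n(\beta)+2\ell_n(\vartheta)/n=-2\Delta_n(\beta)$. The mean of a variable increases under exponential tilting by that variable, so $\Delta_n$ is nondecreasing in $\beta$. We use three standard facts.

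**F1** The likelihood ratio $e^{-J_n}$ is a nonnegative supermartingale for $\sigma(\vartheta)\vee\mathcal F_n$, started at $1$. Hence $\mathrm EJ_n^-\le1$, $\inf_nJ_n>-\infty$ almost surely, and $\mathrm Ee^{J_n-J_N}\le1$ for $n\le N$. By Jensen's inequality, $I_n$ is nondecreasing, and $J_n$ is a submartingale when it is integrable.

**F2** If $\xi_n\to\xi$ almost surely and $\mathrm E\sup_n|\xi_n|<\infty$, then $\mathrm E[\xi_n\mid\mathcal F_n]\to\mathrm E[\xi\mid\mathcal F_\infty]$ almost surely (Blackwell and Dubins, 1962).

**F3** For independent and identically distributed observations, let $G_k$ be a symmetric event in the first $n_k$ of them, where $n_k\to\infty$. If the probabilities of the $G_k$ are bounded away from zero, then almost surely infinitely many occur. This follows from Fatou's lemma and the Hewitt–Savage law.

### A.2 Temperatures below one

**Lemma 1.** *Under D1, $J_n/n\to0$ almost surely. Moreover, $h(\vartheta)$ and $p(X_1\mid\vartheta)$ are $\mathcal F_\infty$-measurable up to null sets.*

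*Proof.* For a finite partition $\mathcal A$ of $\mathbb X$, put $p^{\mathcal A}(x\mid\theta)=P_\theta(A)/\mathfrak n(A)$ for $x\in A\in\mathcal A$, ignoring null cells. Define $m_n^{\mathcal A}$ and $h^{\mathcal A}$ from these densities. Since $\mathrm E[m_n^{\mathcal A}/m_n]\le1$, the Borel–Cantelli lemma gives $\log m_n\ge\log m_n^{\mathcal A}-2\log n$ eventually.

The vector $(P_\vartheta(A))_{A\in\mathcal A}$ lies almost surely in the support of its law. Hence, for each $\epsilon>0$, the set of $\theta$ with $P_\theta(A)\ge e^{-\epsilon}P_\vartheta(A)$ for all $A$ has positive prior mass. Restricting $m_n^{\mathcal A}$ to this set and letting $\epsilon\to0$ gives

$$
\liminf_n n^{-1}\log m_n\ge h^{\mathcal A}(\vartheta).
$$

Along a refining sequence of partitions that generates the Borel sets, $h^{\mathcal A}(\theta)\uparrow h(\theta)$ for every $\theta$. As $\ell_n(\vartheta)/n\to h(\vartheta)<\infty$, we obtain $\limsup_nJ_n/n\le0$. F1 gives the lower bound.

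It follows that $h(\vartheta)=\lim_nn^{-1}\log m_n$. Also, $p^{\mathcal A}(X_1\mid\vartheta)$ is determined by $X_1$ and the limiting cell frequencies, and converges to $p(X_1\mid\vartheta)$ by martingale convergence. ∎

**Lemma 2.** *Let $b_n\in(0,1/2]$ and $nb_n\to\infty$. If $J_n=o(nb_n)$ almost surely, then for every $c>0$,*
$$
\sup_{b_n\le\beta\le1-c/n}|\Delta_n(\beta)|\to0\qquad\text{almost surely.}
$$

*Proof.* Fix $\epsilon>0$. By F2,

$$
q_n:=\Pi_n(V_n\le\epsilon nb_n)=\mathrm P(J_n\le\epsilon nb_n\mid\mathcal F_n)\to1.
$$

For $\beta\in(0,1)$, the normalising constant satisfies

$$
Z:=\int e^{\beta V_n}d\Pi=\int e^{-(1-\beta)V_n}d\Pi_n\ge q_ne^{-(1-\beta)\epsilon nb_n}.
$$

The mean $v=\int V_n\,d\Pi_n^\beta$ is finite, because $|t|e^{\beta t}/(1+e^t)$ is bounded. Now

$$
0\le\mathrm{KL}(\Pi_n^\beta\Vert\Pi)=\beta v-\log Z,\qquad 0\le\mathrm{KL}(\Pi_n^\beta\Vert\Pi_n)=-(1-\beta)v-\log Z.
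$$

Throughout the stated range of $\beta$, these inequalities give

$$
-\epsilon+\frac{\log q_n}{nb_n}\le\frac vn\le\epsilon-\frac{\log q_n}{c}.
$$

Since $J_n/n\to0$ and $\epsilon$ is arbitrary, the claim follows. ∎

Lemmas 1 and 2, with $b_n$ constant, prove sufficiency in Theorem 5.

### A.3 Proofs of Theorems 1(i) and 2(i)

A union bound over dyadic sample sizes would require $\sum_k\tau_k2^{-k}I_{2^k}<\infty$, which loses a logarithm for the WBIC. We instead use a maximal inequality in reversed time.

**Lemma 3.** *If $(\beta_n)$ is regular and (2) holds, then $J_n=o(n\beta_n)$ almost surely.*

*Proof.* Since $\tau_k\to\infty$ and $I_n$ is nondecreasing, (2) implies that every $I_n$ is finite. Let $J_n'$ and $m_n'$ be the analogues of $J_n$ and $m_n$ for $X_{n+1},\dots,X_{2n}$, and put

$$
K_n=J_n+J_n'-J_{2n}=\log\frac{m_{2n}}{m_nm_n'}.
$$

Then $\mathrm EK_n=2I_n-I_{2n}$ and $\mathrm EK_n^-\le\mathrm Ee^{-K_n}\le1$. With $e_n=K_n^++J_n^-+(J_n')^-$, F1 gives

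$$
J_n^++(J_n')^+\le J_{2n}^++e_n,\qquad \mathrm Ee_n\le2I_n-I_{2n}+3.\tag{6}
$$

Let $\mathcal E_k$ consist of the events in $\sigma(\vartheta,X_1,X_2,\dots)$ that are invariant under permutations of the first $2^k$ observations. These $\sigma$-algebras decrease in $k$. Put $i_k=2^{-k}I_{2^k}$ and $U_k=\tau_k2^{-k}J_{2^k}^+$, which is $\mathcal E_k$-measurable.

For $n=2^k$, the variables $J_n^+$ and $(J_n')^+$ have the same conditional expectation given $\mathcal E_{k+1}$. Using (6) and $\tau_k\le\tau_{k+1}$, we obtain

$$
\mathrm E[U_k\mid\mathcal E_{k+1}]\le U_{k+1}+\xi_k,\qquad \xi_k:=\tau_k2^{-k-1}\mathrm E[e_{2^k}\mid\mathcal E_{k+1}]\ge0,
$$

where $\mathrm E\xi_k\le\tau_k(i_k-i_{k+1})+2\tau_k2^{-k}$.

Thus $U_k-\sum_{j=k}^{K-1}\xi_j$ is a supermartingale as $k$ runs downwards from $K$ to $k_0$. Stop it when $U_k$ first exceeds $\epsilon$. Optional stopping, the bound $\mathrm EU_K\le\tau_Ki_K+\tau_K2^{-K}$ and summation by parts give

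$$
\begin{aligned}
\epsilon\,\mathrm P\Big(\max_{k_0\le k\le K}U_k>\epsilon\Big)&\le\mathrm EU_K+\sum_{k=k_0}^{K-1}\mathrm E\xi_k\\
&\le\tau_{k_0}i_{k_0}+\sum_{k>k_0}(\tau_k-\tau_{k-1})i_k+2\sum_{k\ge k_0}\tau_k2^{-k}.
\end{aligned}
$$

Both series converge, by (2) and because $\tau_k\le2^{\alpha k}\tau_0$. Since $\tau_k\uparrow\infty$, we have $\sum_k(\tau_k-\tau_{k-1})/\tau_k=\infty$, so (2) forces $\liminf_k\tau_ki_k=0$. Letting $K\to\infty$, and then $k_0\to\infty$ along a suitable subsequence, shows that $U_k\to0$ almost surely.

For general $n$, let $N$ be the least power of two with $N\ge n$. By F1 and the Borel–Cantelli lemma, $J_n\le J_N+2\log n$ eventually. Since $N\beta_N\le2n\beta_n$ and $n\beta_n\ge\beta_1n^{1-\alpha}$, we get $J_n^+=o(n\beta_n)$. The negative part is bounded by F1. ∎

Theorem 2(i) follows from Lemma 3 and Lemma 2 with $b_n=\beta_n$.

For Theorem 1(i), monotonicity of $I_n$ makes D2 equivalent to $\sum_ki_k<\infty$, which is (2) for $\beta_n=1/\log n$. Hence $J_n/n\to0$ and $\Delta_n(1/\log n)\to0$. By F1,

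$$
\Gamma_n:=\mathrm E[J_n\mid\mathcal F_n]=\mathrm{KL}(\Pi_n\Vert\Pi)
$$

is a nonnegative submartingale with mean $I_n$. Doob's inequality gives $\mathrm P(\max_{n\le2^k}\Gamma_n>\epsilon2^k)\le i_k/\epsilon$, which is summable. Therefore $\Delta_n(1)=(\Gamma_n-J_n)/n\to0$, and monotonicity in $\beta$ gives the uniform statement. ∎

The same identity shows that $\mathrm E|\Delta_n(1)|\le2(I_n+1)/n$ whenever $I_n<\infty$.

### A.4 Proof of Theorem 3(i)

We have $\mathrm P\{p(X_1\mid\vartheta)<e^{-t}\}\le e^{-t}$, so D3 places $\log p(X_1\mid\vartheta)$ in $L\log L$. The averages $\ell_n(\vartheta)/n$ form a reversed martingale. By Doob's $L\log L$ inequality, the supremum of their absolute values is integrable. F2 and Lemma 1 now give

$$
\frac1n\int\ell_n\,d\Pi_n=\mathrm E\Big[\frac{\ell_n(\vartheta)}n\Bigm|\mathcal F_n\Big]\to\mathrm E[h(\vartheta)\mid\mathcal F_\infty]=h(\vartheta).\qquad∎
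$$

### A.5 Proof of Theorem 4(i)

The next lemma shows that concavity removes the need for an $L\log L$ condition.

**Lemma 4.** *Let $f\ge0$ be measurable, and let $f(\vartheta,X_1)$ be integrable and $\mathcal F_\infty$-measurable. For $\delta>0$ and $i\le n$, put $\Lambda_{n,i}=\log\{\delta+\int f(\theta,X_i)\,\Pi_n(d\theta)\}$. Then, almost surely,*
$$
A_n:=\frac1n\sum_{i=1}^n\Lambda_{n,i}\to\mathrm E[\log\{\delta+f(\vartheta,X_1)\}\mid\vartheta].
$$

*Proof.* The integral in $\Lambda_{n,i}$ equals $\mathrm E[f(\vartheta,X_i)\mid\mathcal F_n]$. Hence $(\Lambda_{n,i})_{n\ge i}$ is a supermartingale. Since $\log^2(\delta+t)/(1+t)$ is bounded, $\mathrm E\Lambda_{n,i}^2\le C^2$ for a constant $C$. The means $\lambda_n=\mathrm E\Lambda_{n,i}$ do not depend on $i$, and are bounded and nonincreasing.

Define

$$
R_n=\mathrm E[\Lambda_{n+1,n+1}-\Lambda_{2n,n+1}\mid\mathcal F_n]\ge0,\qquad S_n=\frac1n\sum_{i=1}^n(\Lambda_{2n,n+i}-\Lambda_{2n,i}).
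$$

Exchanging $X_i$ and $X_{n+i}$ leaves $\Pi_{2n}$ unchanged. It therefore changes the sign of the $i$th summand of $S_n$ and fixes the others. The summands are thus orthogonal, and $\mathrm E|S_n|\le2Cn^{-1/2}$.

By exchangeability of $X_{n+1},\dots,X_{2n}$ and the supermartingale property,

$$
\mathrm E[\Lambda_{2n,n+1}\mid\mathcal F_n]=\mathrm E\Big[S_n+\frac1n\sum_{i=1}^n\Lambda_{2n,i}\Bigm|\mathcal F_n\Big]\le\mathrm E[S_n\mid\mathcal F_n]+A_n.
$$

Also, $(n+1)\mathrm E[A_{n+1}\mid\mathcal F_n]\le nA_n+\mathrm E[\Lambda_{n+1,n+1}\mid\mathcal F_n]$. Together these give

$$
\mathrm E[A_{n+1}\mid\mathcal F_n]\le A_n+\eta_n,\qquad\eta_n=\frac{R_n+\mathrm E[|S_n|\mid\mathcal F_n]}{n+1}.
$$

Moreover,

$$
\sum_n\frac{\mathrm ER_n}{n+1}=\sum_j(\lambda_j-\lambda_{j+1})\sum_{j/2<n<j}\frac1{n+1}\le\sum_j(\lambda_j-\lambda_{j+1})<\infty.
$$

Hence $\sum_n\mathrm E\eta_n<\infty$. The process $A_n-\sum_{j<n}\eta_j$ is an $L^1$-bounded supermartingale, so $A_n$ converges almost surely.

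To identify the limit, use exchangeability, martingale convergence and the $L^2$ bound:

$$
\mathrm E\Big|A_n-\frac1n\sum_{i=1}^n\log\{\delta+f(\vartheta,X_i)\}\Big|\le\mathrm E\big|\Lambda_{n,1}-\log\{\delta+f(\vartheta,X_1)\}\big|\to0.
$$

The law of large numbers, given $\vartheta$, completes the proof. ∎

Now assume D4. Let

$$
z(x)=\frac{\int p(x\mid\theta)^2\,\Pi(d\theta)}{\int p(x\mid\theta)\,\Pi(d\theta)},\qquad f(\theta,x)=\frac{p(x\mid\theta)}{z(x)}.
$$

Then $z(X_1)=\bar p_1(X_1)=\mathrm E[p(X_1\mid\vartheta)\mid X_1]$ is almost surely positive and finite, and $\mathrm Ef(\vartheta,X_1)=1$. Jensen's inequality gives $\mathrm E[1/z(X_1)]\le1$, so $\log z(X_1)$ is integrable. Since $Y\le\bar Y+f(\vartheta,X_1)$, D1 holds, and Lemma 1 supplies the measurability needed in Lemma 4.

Put $Q_n=n^{-1}\sum_i\log\bar p_n(X_i)$. As $\log\bar p_n(X_i)\le\log z(X_i)+\Lambda_{n,i}$, Lemma 4 gives

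$$
\limsup_nQ_n\le\mathrm E[\log\{\delta z(X_1)+p(X_1\mid\vartheta)\}\mid\vartheta].
$$

The right side decreases to $h(\vartheta)$ as $\delta\downarrow0$. On the other hand, Jensen's inequality and Lemmas 1 and 2 give

$$
Q_n\ge\frac1n\int\ell_n\,d\Pi_n\ge\frac{\ell_n(\vartheta)}n+\Delta_n(1/2)\to h(\vartheta).
$$

Thus $Q_n$ and $n^{-1}\int\ell_n\,d\Pi_n$ both converge to $h(\vartheta)$. ∎

## B Technical results for examples

Below, $C$ denotes a finite constant that may change from line to line.

For a growth function $g$, consider its piecewise linear interpolant at $0,1,2,4,\dots$. This is concave, with slopes tending to zero. If $d_L\ge0$ is the drop in slope at $2^L$, then

$$
\sum_{L\ge0}d_L\min(t,2^L)\le g(t),\qquad\text{with equality at }t=1,2,4,\dots.\tag{7}
$$

In particular, $\sum_Ld_L=g(1)$.

### B.1 Normal mixture limits

Take $\mathfrak n$ to be the standard Cauchy law, and put $u=1+|\log\sigma|+\log(1+|\mu|)$. Then $\mathrm{KL}(\mathrm N(\mu,\sigma^2)\Vert\mathfrak n)\le Cu$.

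Fix $t\ge0$. When $u\le t$, round $\log\sigma$ to a grid of mesh $e^{-t}$ and $\mu$ to a grid of mesh $e^{-2t}$. The divergence from the kernel to its rounded version is at most $Ce^{-2t}$. When $u>t$, replace the kernel by $\mathfrak n$. This leaves $N\le Ce^{5t}$ kernels.

Let $\mathrm Q$ be the law of $n$ observations from a mixture of these kernels whose weights are uniform on the simplex. We use the standard bound $I_n\le\int\mathrm{KL}(P_\theta^n\Vert\mathrm Q)\,d\Pi$ (see Yang and Barron, 1999). Under $\mathrm Q$, each sequence of component indices has at least $(n+1)^{-N}$ times its probability under any fixed weights. Adjoining these indices to the data, and using the chain rule and convexity, gives

$$
I_n\le N\log(n+1)+Cn\Big(e^{-2t}+\int_{\{u>t\}}u\,d\bar G\Big).
$$

With $t=(\log n)/10$, we obtain $\sum_nI_n/n^2\le C+C\int u^2d\bar G$, which is finite by (3).

For the DIC, use Lebesgue densities first. Convexity gives $\iint p^2\,dx\,d\Pi\le\int\sigma^{-1}d\bar G$. Passing to $\mathfrak n$ adds the integrable term $\log\{\pi(1+X_1^2)\}$ to $\log\bar p_1(X_1)$, so D4 holds.

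### B.2 Labelling model limits

**Proof of Theorem 3(iii).** With fair binary labels and $\vartheta\ne*$, (4) reads $\log_2O_n(\beta)=n\beta-N_n$, where $N_n$ is the number of types seen. For the $\rho_j$ of Section 3.2 and some $c>0$,

$$
\mathrm EN_n\ge\sum_{j\ge n}(1-e^{-n\rho_j})\ge cn/\sqrt{\log n},\qquad n\ge2.
$$

For any distribution of types with infinite support, $N_n/\mathrm EN_n\to1$ almost surely (Karlin, 1967). Hence $O_n(1/\log n)\to0$ and $\mathrm{WBIC}_n\to0$. ∎

**Necessity of $\liminf_n\beta_n>0$ in Theorem 5.** If this condition fails, choose increasing $n_k\ge4^k$ with $\beta_{n_k}\le4^{-k}$. Use fair binary labels, and let group $k\ge1$ consist of $n_k$ types of probability $2^{-k}/n_k$ each.

The number of types of group $k$ seen by time $n_k$ has mean at least $2^{-k-1}n_k$. Its variance is at most its mean, because occupancy indicators are negatively correlated. By Chebyshev's inequality and the Borel–Cantelli lemma, $N_{n_k}\ge2^{-k-2}n_k$ eventually. Thus $\log_2O_{n_k}(\beta_{n_k})\le n_k(4^{-k}-2^{-k-2})\to-\infty$. ∎

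**Proof of Theorem 2(ii).** By (7), and since $\tau_k\le2^{\alpha(k-L)}\tau_L$ for $k>L$,

$$
\infty=\sum_Ld_L\sum_{k\ge1}(\tau_k-\tau_{k-1})\min(1,2^{L-k})\le C\sum_Ld_L\tau_L.
$$

Choose $1\le a_L\le L$ tending to infinity so slowly that $\sum_L\pi_L=\infty$, where

$$
\pi_L=4^{-L}+\min(1/2,d_L\tau_L)/a_L,\qquad L\ge1.
$$

Take $\rho_L=2^{-L}$. Let $\nu_L$ give mass $1-\pi_L$ to the label $0$ and spread $\pi_L$ uniformly over $B_L=2^{\lceil a_L2^L/\tau_L\rceil}$ other labels. Since $2^L/\tau_L$ grows geometrically, the entropy of $\nu_L$ satisfies

$$
H(\nu_L)\le\pi_L\log(eB_L/\pi_L)\le C\pi_La_L2^L/\tau_L\le C(L2^{-L}+d_L2^L).
$$

Hence $\mathrm EY\le\sum_L\rho_LH(\nu_L)<\infty$. We have $J_n\le\log2$ when $\vartheta=*$, and $J_n\le\log2+\sum_{j\text{ seen}}y_j$ otherwise. Therefore

$$
I_n\le\log2+\sum_LH(\nu_L)\min(1,n2^{-L})=O(g(n)).
$$

Almost every $\vartheta\ne*$ has $\vartheta_L\ne0$ for infinitely many $L$. Type $L$ is seen by time $2^L$ with probability at least $1-e^{-1}$. By F3, applied given $\vartheta$, this happens for infinitely many of those $L$. At the corresponding times $n=2^L$,

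$$
\log O_n(\beta_n)\le\frac{2^L}{\tau_L}\{h(\vartheta)+o(1)-a_L\log2\}\to-\infty.
$$

By (4), the strong law fails. Taking $\beta_n=1/\log n$ gives the WBIC part of Theorem 1(ii). ∎

### B.3 Ladder model limits

**Proof of Proposition 1.** The variable $Y$ is at most $\log2$ unless $X_1$ has type $0$ in a block with $T=r$. At level $L$, this has probability at most $\epsilon_L2^{-L}$, and then $Y=\log B\le a_L2^L$. This proves the second bound in (5).

The prior and the likelihood factorise over blocks. Thus $J_n$ is the sum, over the blocks seen, of the log-ratio of posterior to prior probability of the true pair $(T,s)$. The height contributes at most the negative logarithm of its prior probability, which has mean below $2$. Given the height, the key contributes $\log B$ if $T=r$ and type $0$ has been seen, and nothing otherwise. Types are independent of the parameter, so a block contributes at most

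$$
2\min(1,n2^{r-L})+2^{-r}a_L2^L\min(1,n2^{-L})
$$

to $I_n$. Multiplying by $\epsilon_L2^r$ and using $2r\le L$ gives the first bound in (5).

For a block $b$ and $1\le j<r$, let $F_{b,j}$ be the event that $T=j$ and that, among the first $n_j$ observations, this block has exactly one of type $0$, exactly one of type $j$, and none of a type above $j$.

On $F_{b,j}$, the binary labels reveal precisely that $T\ge j$. The single label of type $0$ is uniform whatever the height, once the key is averaged out. Hence $\Pi_{n_j}(T=r)=2^{j-r}$. Every term of $\ell_n$ is nonnegative wherever the likelihood is positive, so

$$
\mathrm{BPIC}_{n_j}\le-\frac2{n_j}2^{j-r}\log B=-2a_L\log2.\tag{8}
$$

It remains to show that infinitely many of the events $F_b=\bigcup_jF_{b,j}$ occur. The types $0,j,j+1,\dots,r$ have total probability $2/n_j$. Therefore

$$
\mathrm P(F_{b,j})=2^{-j-1}\,n_j(n_j-1)\,\frac{2^{-L}}{n_j}\Big(1-\frac2{n_j}\Big)^{n_j-2}\ge\frac{2^{-r}}{4e^2}.
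$$

These events are disjoint in $j$, so

$$
\sum_b\mathrm P(F_b)\ge\frac1{4e^2}\sum_L(\epsilon_L-2^{-r})(r-1)=\infty.
$$

Consider events $F_{b,j}$ and $F_{b',j'}$ of distinct blocks, with sample sizes $n$ and $n'$. Their intersection requires four observations of specified types, whose positions can be chosen in at most $n(n-1)n'(n'-1)$ ways. At least $n-4$ other observations must avoid a set of probability $2/n$, and at least $n'-4$ must avoid a disjoint set of probability $2/n'$. An observation avoids both with probability at most $(1-2/n)(1-2/n')$. The two heights are independent, and $2/n\le2^{r-L}$. Summing over $j$ and $j'$ yields

$$
\mathrm P(F_b\cap F_{b'})\le\kappa_b\kappa_{b'}\mathrm P(F_b)\mathrm P(F_{b'}),\qquad\kappa_b=(1-2^{r-L})^{-2}.
$$

When $\sum_b\mathrm P(F_b)=\infty$, the inequality of Kochen and Stone (1964) states that

$$
\mathrm P(F_b\text{ infinitely often})\ge\limsup_N\frac{\{\sum_{b\le N}\mathrm P(F_b)\}^2}{\sum_{b,b'\le N}\mathrm P(F_b\cap F_{b'})}.
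$$

Each level has finitely many blocks, so $\kappa_b\to1$ and the right side equals one. Now (8) and $a_L\to\infty$ complete the proof. ∎

**Proof of the BPIC part of Theorem 1(ii).** By (7), $\sum_L(L+2)d_L=\sum_{k\ge0}2^{-k}g(2^k)=\infty$. Put $\epsilon_L=\min(1,d_L)/a_L$, where $a_L\to\infty$ so slowly that $\sum_LL\epsilon_L=\infty$. Then (5) and (7) give $I_n\le3g(n)$ and $\mathrm EY<\infty$, and Proposition 1 applies. ∎

**Proof of Theorem 3(ii).** Replace $\Phi(y)$ by $\Phi(y)+y$, which preserves the hypothesis. By monotonicity, $\liminf_L\Phi(k2^L)/(L2^L)=0$ for each fixed $k$. Choose $9\le L_1<L_2<\cdots$ with $\Phi(k2^{L_k})\le2^{-k}L_k2^{L_k}$. Put $\epsilon_{L_k}=1/L_k$ and $a_{L_k}=k$, and leave the other levels empty. Then $\sum_LL\epsilon_L=\infty$, while (5) gives $\mathrm E\Phi(Y)<\infty$. ∎

### B.4 Spike model limits

Each density is bounded, so D1 holds. For each sample, $\ell_n$ is bounded on $\mathbb T$, so all the criteria are finite. We work given $\vartheta=*$. Then $\ell_n(\vartheta)=0$, and $m_n$ is a nonnegative martingale, so $m^*=\max(1,\sup_nm_n)<\infty$.

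Let $G_k$ be the event that exactly one of the first $n_k$ observations lies in $\mathbb A_k$. It has probability at least $e^{-1}$, so infinitely many $G_k$ occur by F3. On $G_k$, write $n=n_k$ and let $\theta$ be the observed point of $\mathbb A_k$. Then

$$
\ell_n(\theta)=M_k,\qquad\Pi(\{\theta\})\,e^{\beta\ell_n(\theta)}\ge\tfrac12w_ke^{(\beta-1)M_k}.\tag{9}
$$

**Proof of Theorem 4(ii).** Choose $n_k$ with $\Phi(kn_k)\le2^{-k}n_k$. Take $M_k=kn_k\log2$ and $w_k=e^{-M_k/2}$. We have $\bar Y\le M_k$ when $X_1\in\mathbb A_k$, which has probability $1/n_k$ under every parameter, and $\bar Y=0$ outside these sets. Hence $\mathrm E\Phi(\bar Y)<\infty$.

The prior has finite entropy, so $I_n$ is bounded and $W_n(1)\to0$ by Theorem 1(i). On $G_k$, (9) gives $\bar p_n(\theta)\ge e^{M_k/2}/(2m^*)$, while $\bar p_n\ge1/2$ everywhere. Thus $\mathrm{DIC}_{n_k}\ge k\log2-O(1)$. ∎

**Necessity of $\liminf_nn(1-\beta_n)>0$ in Theorem 5.** Take $w_k=2^{-k-1}$, and write $\beta=\beta_{n_k}$ and $Z=\int e^{\beta\ell_n}d\Pi$. If the condition fails, one of two cases occurs.

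Suppose first that $\beta_n>1$ infinitely often, and choose the $n_k$ among these indices. By (9), we may take $B_k$ so large that $Z\ge e^{kn\beta}$ on $G_k$. Since $\mathrm{KL}(\Pi_n^\beta\Vert\Pi)\ge0$, we have $\int\ell_n\,d\Pi_n^\beta\ge\beta^{-1}\log Z$. Hence $W_n(\beta)\le-2k$ on $G_k$.

Otherwise, choose $n_k$ with $0\le n_k(1-\beta_{n_k})\le4^{-k}$, and take $M_k=4^kn_k\log2$. Then $(1-\beta)M_k\le\log2$. As $\beta\ge1/2$, we have $te^{\beta t}\ge-1$ for all $t$. On $G_k$, (9) and Jensen's inequality give

$$
\int\ell_ne^{\beta\ell_n}d\Pi\ge2^{-k-3}M_k-1=2^{k-3}n\log2-1,\qquad Z\le m_n^\beta\le m^*.
$$

In both cases, $\liminf_nW_n(\beta_n)=-\infty$ almost surely on $\{\vartheta=*\}$. ∎

## References

Ando, T. (2007). Bayesian predictive information criterion for the evaluation of hierarchical Bayesian and empirical Bayes models. *Biometrika*, 94, 443–458.

Barron, A. R. (1985). The strong ergodic theorem for densities: generalized Shannon–McMillan–Breiman theorem. *Annals of Probability*, 13, 1292–1303.

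Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *Annals of Statistics*, 27, 536–561.

Blackwell, D. and Dubins, L. (1962). Merging of opinions with increasing information. *Annals of Mathematical Statistics*, 33, 882–886.

Blackwell, D. and Dubins, L. (1963). A converse to the dominated convergence theorem. *Illinois Journal of Mathematics*, 7, 508–514.

Burkholder, D. L. (1962). Successive conditional expectations of an integrable function. *Annals of Mathematical Statistics*, 33, 887–893.

Celeux, G., Forbes, F., Robert, C. P. and Titterington, D. M. (2006). Deviance information criteria for missing data models. *Bayesian Analysis*, 1, 651–673.

Derriennic, Y. (1983). Un théorème ergodique presque sous-additif. *Annals of Probability*, 11, 669–677.

Doob, J. L. (1949). Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, 23–27. CNRS.

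Karlin, S. (1967). Central limit theorems for certain infinite urn schemes. *Journal of Mathematics and Mechanics*, 17, 373–401.

Kochen, S. and Stone, C. (1964). A note on the Borel–Cantelli lemma. *Illinois Journal of Mathematics*, 8, 248–251.

Mildner, T. (2026). Asymptotics of Gibbs posterior measures on infinite-dimensional hypothesis spaces. arXiv:2611.23214.

Miller, J. W. (2018). A detailed treatment of Doob's theorem. arXiv:1801.03122.

Nguyen, H. D., Gupta, M., Westerhout, J. and Nguyen, T. (2025). On the large-sample limits of some Bayesian model evaluation statistics. arXiv:2502.03846.

Spiegelhalter, D. J., Best, N. G., Carlin, B. P. and van der Linde, A. (2002). Bayesian measures of model complexity and fit. *Journal of the Royal Statistical Society B*, 64, 583–639.

Walker, S. and Hjort, N. L. (2001). On Bayesian consistency. *Journal of the Royal Statistical Society B*, 63, 811–821.

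Watanabe, S. (2013). A widely applicable Bayesian information criterion. *Journal of Machine Learning Research*, 14, 867–897.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27, 1564–1599.

Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*, 34, 2180–2210.
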